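# A Polynomial Bound on the Diameter of Polytopes with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that if a bounded polyhedron is defined by $m$ linear inequalities, each involving at most two variables, then any two of its vertices are joined by a path of at most $m^c$ edges, where $c$ is an absolute constant. The coefficients may be arbitrary real numbers, and any pairs of variables may occur together. The polynomial Hirsch conjecture therefore holds for these polytopes. The proof rests on a Helly-type property of such systems due to Cohen and Megiddo. The exponent $c$ is large, and we do not treat unbounded polyhedra or give a pivot rule.

## 1. Introduction

This paper concerns the graphs of the following polytopes.

**Definition 1.1** A *TVPI polytope* is a bounded set $P=\{x\in R^n \mid Ax\le b\}$, where every row of the real matrix $A$ has at most two nonzero entries. Its *diameter* is the largest distance between two vertices in the graph formed by its vertices and edges. We write $\Delta(n,m)$ for the largest diameter of a TVPI polytope with dimension at most $n$ and at most $m$ facets.

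The diameter is a lower bound on the worst-case number of pivots of every simplex method. The polynomial Hirsch conjecture asserts that the diameter of a polytope is bounded by a polynomial in its number of facets. We prove it for TVPI polytopes.

**Theorem 1.2** *There is an absolute constant $c$ such that $\Delta(n,m)\le m^c$ for all $n$ and $m$.*

In particular, the theorem applies to the dual feasible region of every uncapacitated generalized transshipment problem, whenever that region is bounded.

We review earlier work. For general polyhedra, Kalai and Kleitman [13] proved the bound $m^{\log_2 n+2}$, which Todd [18] improved to $(m-n)^{\log_2 n}$. Santos [17] disproved the original conjecture of Hirsch. Polynomial bounds are known for dual transportation and dual network flow polyhedra [1, 3], and in terms of the subdeterminants of an integer matrix [9, 2]. These results cover inequalities of the form $x_u-x_v\le\beta$, but not arbitrary coefficients. TVPI polytopes can have a very large number of faces [11]. Their projections on two coordinates can have $n^{\Theta(\log n)}$ edges, as the constructions for parametric and time-dependent shortest paths show [4, 10].

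The algorithmic side is better understood. Megiddo [16] gave a strongly polynomial algorithm for feasibility, and Cohen and Megiddo [5] and Karczmarz [14] gave faster ones. Dadush, Koh, Natura, Olver and Végh [8] gave one for optimization. Dadush, Kober and Koh [7] proved a polynomial bound on the *circuit* diameter, where steps may pass through the interior. None of these works produces a walk along edges. We know of no published polynomial bound on the diameter of TVPI polytopes.

Section 2 gives the preliminaries. The only outside result used in the proofs is the Helly-type property of [5], stated there as Proposition 2.1.

In Section 3 we reduce Theorem 1.2 to the task of joining two vertices by polynomially many faces of dimension $O(\sqrt n\log m)$. The remaining sections carry out this task in three steps.

In Section 4 we join any two points by a path on which only one rigid set of variables moves at a time. We use random contractions, and a weighted splitting rule in the spirit of Cole [6].

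In Section 5 we push this path onto low-dimensional faces. Whenever the projection on a few resting variables acquires a nontrivial vertex, we fix these variables at that vertex. What is left is a packing system, with one inequality per pair of variables. The use of a small hitting set here is familiar from shortest path algorithms (see, e.g., [14]).

In Section 6 we treat packing systems. The random choices there follow Luby [15], and the adaptive marking rates follow Ghaffari [12]. The main difficulty is to pass continuously from one random choice to the next.

Section 7 contains concluding remarks.

## 2. Preliminaries

An equation with at most two variables can be used to eliminate one of them. Hence a TVPI polytope of dimension $d$, and in particular every $d$-dimensional face of one, is affinely isomorphic to a TVPI polytope in $d$ variables. We therefore assume that $P\subset R^n$ is full-dimensional and is given by its $m>n$ facets. The word *polynomial* means at most $m^{O(1)}$. All hidden constants are absolute.

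### 2.1. Sections and projections

A *bound* is an inequality with one variable. A *section* of $P$ is a nonempty intersection of $P$ with bounds. For a section $S$, we denote by $S_J$ its projection on the set $J$ of variables, and by $I_v(S)$ the range of $x_v$ in $S$. The *fiber* $P_{uv}[\alpha]$ is the interval $\{\beta\mid(\alpha,\beta)\in P_{uv}\}$.

**Proposition 2.1** [5, Proposition 2.12] *If a TVPI system becomes infeasible when a finite set of bounds is added, then it becomes infeasible when at most two of these bounds are added.*

Applying this to $P$ and to $S$ gives the following.

**Corollary 2.2** *Let $S$ be a section.*

i. *$S_J=P_J\cap\prod_{v\in J}I_v(S)$. A point lies in $S_J$ if and only if its projections on one or two variables lie in those of $S$.*

ii. *If a section $S'$ arises from $S$ by fixing $x_j=\alpha_j$ $(j\in J)$, then $I_w(S')=I_w(S)\cap\bigcap_{j\in J}P_{jw}[\alpha_j]$ for $w\notin J$.*

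iii. *A point is dominated coordinatewise by a point of $S$ if and only if this holds in each projection on one or two variables.*

The *clamp* of a point $y$ to $S$ is the point whose $v$th coordinate is the number in $I_v(S)$ nearest to $y_v$.

**Proposition 2.3** *If $y\in P$, then the clamp of $y$ to a section $S$ lies in $S$.*

**Proof:** The coordinatewise median of three points of $P$ lies in $P$. Indeed, in a two-term inequality each term is at least its median at two of the three points, so both terms are at one of them.

The clamp satisfies the bounds of $S$. Given an inequality on $u$ and $v$, choose $x,x'\in S$ that agree with the clamp in coordinates $u$ and $v$, respectively. The median of $y,x,x'$ agrees with the clamp in both coordinates, so the clamp satisfies the inequality. ∎

An edge of a polygon is *oblique* if it is parallel to neither axis. Its *type* is the sign pattern of its outer normal. If $S$ fixes neither $u$ nor $v$, then $S_{uv}$ is two-dimensional. Otherwise it would be a diagonal of $I_u\times I_v$, and $P_{uv}$ would be a segment.

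**Definition 2.4** A *corner* of a section $S$ is a vertex of some $P_J$, with $1\le|J|\le4$, that lies in the interior of $\prod_{v\in J}I_v(S)$. A section without corners is *tame*.

A section contained in a tame section is tame. If $S$ is tame, then $S_{uv}$ has at most one oblique edge of each type, because two consecutive ones meet at a corner.

Suppose the bounds of a section vary linearly with a parameter. Then the ends of its ranges are continuous and piecewise linear. A vertex of $P_J$ *enters* at a given moment if it is not a corner then, but is a corner immediately afterwards. At that moment it already belongs to $S_J$. Thus a tame section stays tame until some vertex enters.

### 2.2. Paths on low-dimensional faces

A *$d$-path of length $N$* is a polygonal path with $N$ segments, all of whose points lie on faces of dimension at most $d$. Each segment lies in the smallest face that contains its midpoint, and consecutive such faces share a vertex. So two vertices joined by such a path are at distance at most $N\Delta(d,m)$.

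For $y\in P$ and a set $D$ of variables, the *slice* $S(y,D)$ is the section obtained by fixing $x_D=y_D$. The *freedom* of $(y,D)$ is the dimension of the smallest face of $P_D$ that contains $y_D$.

**Proposition 2.5**

i. *A point on a $j$-dimensional face of $S(y,D)$ lies on a face of $P$ whose dimension is at most $j$ plus the freedom of $(y,D)$.*

ii. *Freedom is subadditive in $D$ and is at most $|D|$.*

iii. *Adding $w$ to $D$ does not increase the freedom if $y_w$ is an end of $P_{jw}[y_j]$ for some $j\in D$.*

**Proof:** The dimension of the smallest face at a point is that of the space of directions in which the point can move both ways. Projecting this space on $D$ gives parts i and ii. In part iii, a direction that vanishes at $j$ also vanishes at $w$. ∎

By part iii, a set of variables connected by inequalities that are tight at $y$ has freedom at most 1.

Let $y$ be a vertex, and consider the graph formed by its tight inequalities. List the components of this graph one after another, each in an order whose prefixes are connected. A complete component has freedom 0, so every prefix of the list has freedom at most 1. We call the reverse of this list a *peeling order* for $y$.

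## 3. The basic framework

Theorem 1.2 follows from two reductions. One lowers the dimension and the other lowers the number of facets.

**Proposition 3.1** *Any two vertices of $P$ are joined by an $O(\sqrt n\log m)$-path of polynomial length.*

**Proposition 3.2** *$\Delta(n,m)\le m^{O(1)}\Delta^*(n)$, where $\Delta^*(n)=\Delta(n,2n^2+2)$.*

**Proof of Theorem 1.2:** Apply Proposition 3.1 with $m\le 2n^2+2$, and then apply Proposition 3.2 to the faces obtained. For some constant $a$ and all large $n$ we get $\Delta^*(n)\le n^a\Delta^*(\lfloor n^{2/3}\rfloor)$. Hence $\Delta^*(n)=O(n^{3a})$. A last application of Proposition 3.2 proves the theorem. ∎

We prove Proposition 3.2 now. Proposition 3.1 occupies Sections 4–6.

### 3.1. Reducing the number of facets

Each inequality of $P$ with two variables $u,v$ supports an edge of $P_{uv}$. We call the ends of these edges *joints*. There are at most $2m$ joints. A section is *clean* if no joint is a corner of it.

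A clean section $S$ has at most $2n^2$ facets. Indeed, $S$ satisfies no oblique equation, so it is full-dimensional in the variables that it does not fix. Each facet is then a bound, or an inequality of $P$ that supports an oblique edge of some $S_{uv}$. Two such edges of the same type would make a joint a corner.

The following algorithm leads from a vertex $y$ to the face on which $x_1$ is largest. It maintains a clean section in which $x_1=t$ and some other variables are *pinned* at given values.

To *release* a variable $u$ pinned at $\alpha$, we replace the pin by $|x_u-\alpha|\le\theta$ and increase $\theta$ from 0. Whenever a joint enters, we pin its two variables at that joint. The release ends when $u$ itself is pinned in this way, or when the bounds on $x_u$ are redundant for $P$.

**Algorithm 3.3** [Raise $x_1$]

i. Fix all variables at $y$. Release the variables other than $x_1$ in a peeling order.

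ii. Increase $t$. Whenever a joint enters, pin its variables at that joint.

iii. If $t$ is the maximum of $x_1$ on $P$, stop. Otherwise the section is about to become empty, and by Proposition 2.1 some pin is by itself inconsistent with every larger $t$. Release the two variables of its joint, one after the other, and return to step ii.

**Proof of Proposition 3.2:** A joint pinned at time $t$ is consistent with slightly larger $t$. This is clear if it entered in step ii. If it entered during a release, then each of its coordinates $\alpha_u$ is interior to $P_{1u}[t]$, and convexity applies. A joint released in step iii is never consistent again. So step iii is executed at most $2m$ times, and the total number of events is polynomial. Pinned joints have freedom 0, so the fixed variables always have freedom $O(1)$.

We follow the algorithm with a vertex of the current section.

- When $\theta$ grows, a vertex of the smaller section lies on an edge of the larger one. We move to an end of that edge.
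- Pinning a joint selects a face of a clean section. We reach this face along at most $\Delta^*(n)$ edges of the section.
- Between events in step ii, the sections sweep out a TVPI polytope. Cut it at the extreme values of $x_1$ on its facets. In each piece, the facets other than the two ends give distinct facets of the middle section. So the piece has at most $2n^2+2$ facets, and we cross it along at most $\Delta^*(n)$ edges.

By Proposition 2.5 we obtain an $O(1)$-path. A face of dimension $O(1)$ has polynomially many vertices. So every vertex is within distance $m^{O(1)}\Delta^*(n)$ of the face on which $x_1$ is largest. Induction on the dimension completes the proof. ∎

## 4. Moving one cluster at a time

A *cluster move* is a segment in $P$ on which the changing variables are connected by inequalities that are tight on the whole segment. The set of these variables is the *cluster*. In this section we prove the following.

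**Proposition 4.1** *Any two points of $P$ are joined by polynomially many cluster moves.*

### 4.1. Diagonal systems

Fix the variables on which the two points agree. Rescale the others so that the points become $\mathbf 0$ and $\mathbf 1$, and restrict attention to the unit cube. An inequality with at most one remaining variable, or with two coefficients of the same sign, holds on the whole cube.

Each other inequality is an *edge* $e$ from a *tail* $u$ to a *head* $v\ne u$. It has the form $x_v\le f_e(x_u)$, where $f_e$ is affine and increasing and $f_e(t)\ge t$ on $[0,1]$. We call such a system *diagonal*. To *traverse* it is to go from $\mathbf 0$ to $\mathbf 1$ by changing one variable at a time.

Number the edges. At time $t$, order the edges into $v$ by $f_e(t)$, breaking ties by number. An edge is *visible* if it comes first among the edges with its tail and head on a nonempty open interval of times. The *rank* of $e$ at time $t$ is the number of other tails that have an edge preceding $e$. Let $r_e$ be the least rank of $e$ over $[0,1]$, and define the potential

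$$\Phi=\sum_{e\text{ visible}}(1+r_e)^{-2}.$$

Restricting all variables to an interval $J\subset[0,1]$ and rescaling gives another diagonal system. We denote its potential by $\Phi(J)$.

**Proposition 4.2** *For every $k\ge1$, a diagonal system with $n$ variables can be cut into at most $k$ intervals $J$ with $\Phi(J)\le3\Phi/k+6n$.*

**Proof:** For each visible edge, mark the two ends of its interval of visibility and a time $t_e$ at which its rank is least. Give each mark the weight $(1+r_e)^{-2}$. Cut so that the interior of each interval contains weight at most $3\Phi/k$. The edges with a mark inside $J$ contribute at most this much to $\Phi(J)$.

Every other contributing edge $e$ is visible throughout the interior of $J$. Such edges into the same head have distinct tails. Let $\tau$ be the end of $J$ on the side of $t_e$, and let $t\in J$. An edge that precedes $e$ at $\tau$ precedes it at $t$ or at $t_e$. So the rank of $e$ at $\tau$ is at most twice its least rank in $J$.

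Among these edges with a given head and a given $\tau$, the $j$th has rank at least $j-1$ at $\tau$. The contribution of each head is therefore at most $2\sum_{j\ge1}(1+(j-1)/2)^{-2}<6$. ∎

### 4.2. Contraction

**Proposition 4.3** *Consider a diagonal system with at most $N$ variables and $\Phi\le7N$. Then $[0,1]$ can be cut into $O(1)$ intervals $[t_0,t_1]$ with the following property. One can go from $t_0\mathbf 1$ to $t_1\mathbf 1$ by at most $2N$ changes of single variables and one traversal of a diagonal system with at most $15N/16$ variables and potential $O(N)$. Each variable of the new system stands for a set of old variables, connected by edges that hold with equality.*

**Proof:** We may assume that there are more than $15N/16$ variables. Let $\theta_v(t)$ be the minimum of 1 and the values $f_e(t)$ over the edges $e$ into $v$. Each piece of $\theta_v$ other than the constant 1 comes from a visible edge with $r_e=0$. So these functions have at most $7N$ breakpoints in all. Cut $[0,1]$ into $O(1)$ intervals with at most $N/4$ interior breakpoints each, and fix one such interval $J=[t_0,t_1]$. At least $N/2$ of the functions $\theta_v$ are affine on $J$.

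Let $X$ contain each variable independently with probability $1/2$. Call $v\in X$ a *follower* if, on $J$, the function $\theta_v$ equals 1 or equals $f_e$ for a fixed edge $e$ whose tail is not in $X$. The expected number of followers is at least $N/8$. So with probability at least $1/16$ there are at least $N/16$ of them.

Starting from $t_0\mathbf 1$, raise the followers to $\theta_v(t_0)$, one at a time. This is feasible, since raising a variable only loosens the edges that leave it. The same can be done at $t_1$. Between the two resulting points, keep each follower at 1 or keep its edge tight. The non-followers, restricted to $J$, are then the variables of a new diagonal system.

We bound the new potential. An edge that is visible in the new system was visible in the old one, since its old tail still ranges over an interval within $[0,1]$. Consider such an edge $e$, with $r=r_e\ge1$.

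Let $L(t)$ be the set of other tails that have an edge preceding $e$ throughout $[0,t]$. Define $R(t)$ in the same way for $[t,1]$. Both families are chains, and for every $t$ one of $L(t)$, $R(t)$ has at least $r/2$ members. Let $Z_1$ and $Z_2$ be the smallest sets of size at least $r/2$ in the two chains, omitting one if it does not exist.

On the new diagonal, a tail outside $X$ still has the value $t$, while the tail of $e$ has a value at least $t$. So an edge from outside $X$ that preceded $e$ still does. At most two such tails are merged with the ends of $e$. The new least rank $r'$ is thus at least $\min_i|Z_i\setminus X|-2$, and hence $1+r'\ge\min_i(|Z_i\setminus X|+2)/4$.

If $\zeta$ is binomial with parameters $s$ and $1/2$, then

$$E\,(\zeta+2)^{-2}\le E\,\frac1{(\zeta+1)(\zeta+2)}\le\frac4{(s+1)(s+2)}.$$

It follows that $E\,(1+r')^{-2}\le512(1+r)^{-2}$, which also holds for $r=0$. By Markov's inequality, the new potential exceeds $2^{14}\Phi$ with probability at most $1/32$. So some $X$ has both required properties. ∎

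**Proof of Proposition 4.1:** Initially $\Phi\le m$. Proposition 4.2 cuts the system into $3m$ systems with potential at most $7n$.

Let $T(N)$ be the number of changes needed to traverse any system that satisfies the hypothesis of Proposition 4.3. Apply that proposition, and then Proposition 4.2 with a constant $k$. This gives $T(N)=O(T(15N/16)+N)$, and $T(N)\le1$ for $N<2$. Hence $T(n)=n^{O(1)}$. A change of one variable in any of the derived systems is a cluster move in $P$. ∎

## 5. Pushing the path to the boundary

In this section we prove Proposition 3.1. We use the following result, which is proved in Section 6.

**Definition 5.1** A *packing system* $K$ consists of the points $(t,x)\in[0,1]\times R^n$ that satisfy

$$x_v\le U_v(t)\quad(\text{for all }v),\qquad a_{uv}x_u+a_{vu}x_v\le b_{uv}\quad(\text{for all edges }uv\text{ of a simple graph}).$$

Here the $U_v$ are affine and the $a_{uv}$ are positive.

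i. A *greedy point* is the lexicographic maximum of $x$ for a fixed $t$, in some order of the variables.

ii. A *quadrilateral* is a point of $K$ at which four edges forming a cycle are tight and linearly independent, and the four variables of the cycle are strictly below their bounds $U_v(t)$.

**Proposition 5.2** *In a packing system without quadrilaterals, any greedy point at $t=0$ is joined to any greedy point at $t=1$ by an $O(\log n)$-path of length $n^{O(1)}$.*

### 5.1. Pushes from a base point

Projections of $P$ can have superpolynomially many vertices. The next proposition shows that only polynomially many of them matter as long as a fixed point stays feasible.

Fix a set $C$ of variables and a point $z\in P$. A section $S$ is *based* if it fixes all variables outside $C$, and contains a point $y$ with $y_v=z_v$ for every $v$ that $S$ does not fix.

**Proposition 5.3** *There are a set $\mathcal V$ of polynomially many vertices of projections, and a list of $O(m)$ lines for each pair of variables, depending only on $P$ and $z_C$, such that the following hold.*

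i. *A based section that has a corner has one in $\mathcal V$.*

ii. *If a based section $S$ is tame, then every oblique edge of $S_{uv}$ lies on a listed line.*

iii. *Suppose $y$ moves along a segment in $P$ with $y_C=z_C$, and the slices that fix the variables outside $C$ are all tame. Then the ends of their ranges are piecewise linear, with $O(m)$ pieces.*

**Proof:** A *literal* $a$ is a variable $u\in C$ together with a sign. Its displacement is $\xi_a=\pm(x_u-z_u)$. For literals $a,b$ of distinct variables $u,w$, and for $\lambda\ge0$, define the *push*

$$\pi_{ab}(\lambda)=\max\bigl(0,\ \min\{\xi_b\mid (x_u,x_w)\in P_{uw},\ \xi_a=\lambda\}\bigr).$$

This function is convex and nondecreasing, and it vanishes at 0. It is identically zero for at least one of the two literals $b$ of $w$. If it is not identically zero, let $h_{ab}$ be the affine function that gives its first nonzero piece. Put $h_{aa}(\lambda)=\lambda$. If $\pi_{ab}$ has a further piece, then that piece starts at a vertex of $P_{uw}$. Let $\mathcal V_1$ be the set of these vertices.

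Let $S$ be a based section with no corner in $\mathcal V_1$, and let $\lambda_a$ be the maximum of $\xi_a$ on $S$. Define $c^a(\lambda)$ by displacing the unfixed variables of $y$ by the amounts $\max(0,h_{ab}(\lambda))$. For unfixed variables, no further piece of $\pi_{ab}$ starts before $\lambda_a$, since its starting vertex would be a corner. By Corollary 2.2, for $0\le\lambda\le\lambda_a$ the point $c^a(\lambda)$ is thus the clamp of $y$ to $S\cap\{\xi_a=\lambda\}$. Hence $c^a(\lambda)\in S$ exactly when $\lambda\le\lambda_a$.

In the situation of part iii, some inequality of $P$ therefore becomes violated as $\lambda$ passes $\lambda_a$. After the substitution of $c^a(\lambda)$, each inequality takes one of at most four forms, all affine in $\lambda$ and in the parameter of the segment. So the concave function $\lambda_a$ has $O(m)$ pieces. This proves part iii.

Next take a generic point on an oblique edge of $S_{uv}$. Choose the literals $a,b$ so that its displacements $\lambda,\mu$ are positive. Since $y\in S$, the outer normal is not negative in both displacements. If its two signs differ, then the edge lies on the graph of $h_{ab}$ or $h_{ba}$. We list these graphs.

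Suppose both signs are positive. Let $c(\lambda,\mu)$ give each variable the larger of its displacements in $c^a(\lambda)$ and $c^b(\mu)$. By Corollary 2.2 this is the clamp of $y$ to $S\cap\{\xi_a=\lambda,\ \xi_b=\mu\}$. So it lies in $S$, and no variable is displaced in opposite directions. By genericity, the latter remains true at $(\lambda+\epsilon,\mu+\epsilon)$ for small $\epsilon>0$.

The point $c(\lambda+\epsilon,\mu+\epsilon)$ is not in $S$. It violates an inequality of $P$ that takes one displacement from $c^a$ and the other from $c^b$, because each of these two points is feasible. Substituting the corresponding functions $h$ in this inequality gives a line through $(\lambda,\mu)$. There are $O(m)$ such lines for the pair, and we list them all. Generic points of the edge lie on finitely many lines, so the edge lies on one of them. This proves part ii.

Finally, by Corollary 2.2 a corner of $S$ is the unique solution of at most four equations of oblique edges. Let $\mathcal V$ consist of $\mathcal V_1$ and all vertices of projections that are determined in this way by listed lines. Part i follows. ∎

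### 5.2. Linking tame slices

A *state* is a pair $(y,D)$ with $y\in P$. The variables in $D$ are *frozen*. The state is tame if $S(y,D)$ is. A *top* of the state is a lexicographic maximum of its slice, in any order of the variables.

**Proposition 5.4** *Suppose a state changes in one of the following ways, and all states involved are tame and have freedom at most $\phi$:*

i. *the frozen variables move along a segment, and the other coordinates of $y$ stay fixed;*

ii. *one variable is added to $D$ or removed from it.*

*Then every top of the first state is joined to every top of the last by a $(\phi+O(\log n))$-path of polynomial length.*

**Proof:** Consider case i, with slices $S(t)$. Let $U_v(t)$ be the maximum of an unfrozen variable $x_v$ on $S(t)$. Let $K(t)$ be the set of vectors of unfrozen variables that are dominated by points of $S(t)$. By Corollary 2.2 and tameness, $K(t)$ is defined by the bounds $x_v\le U_v(t)$ and at most one inequality with positive coefficients for each pair. This inequality is valid for $P$.

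By Proposition 5.3, the $U_v$ have polynomially many pieces, and the pair inequalities come from lists of polynomial size. Cut the segment at the breakpoints of the $U_v$. Cut it also wherever, for some pair, the arrangement of the listed lines with $x_u=U_u(t)$ and $x_v=U_v(t)$ changes. We get polynomially many parts. On each part the sets $K(t)$ form a packing system, whose greedy points are the tops.

This system has no quadrilateral. Indeed, a quadrilateral on $J$ is dominated by a point of $S(t)$, which must agree with it on $J$. So it is a vertex of $S(t)_J$. None of its coordinates is at the upper end of its range. None is at the lower end either, since then a neighbor on the cycle would be at its upper end. The quadrilateral would thus be a corner.

Take the path given by Proposition 5.2. Replace each breakpoint by a point of the slice that dominates it, and interpolate linearly. Each point of the new path dominates the corresponding old one. Constraints of $K$ that were tight therefore remain tight. So the new point lies on a face of $S(t)$ of dimension $O(\log n)$, and Proposition 2.5 applies. The trivial segment shows that all tops of one state are joined in this way.

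In case ii, let $S$ be the larger slice and let $v$ be the variable that changes status. Fix $x_v=t$, and move $t$ from $y_v$ to the maximum of $x_v$ on $S$. These sections are tame and have freedom at most $\phi+1$. Their ranges and oblique edges can be read from the polygons $S_{uw}$, which have at most eight edges each. So the argument of case i applies. A top of the last section is a top of $S$. ∎

### 5.3. The procedure

Let two vertices of $P$ be given. Let a *base point* $z$ travel between them along the path of Proposition 4.1. We regard each breakpoint of this path, including its ends, as an additional segment with an empty cluster. On each segment, $\mathcal V$ denotes the set of Proposition 5.3, where $C$ is the complement of the cluster.

**Hubs.** We say that $x_j=\alpha$ *pushes* $w$ if $z_w\notin P_{jw}[\alpha]$. Fix a segment, a variable $j\in C$ and a direction. As $\alpha$ moves away from $z_j$ in this direction, the set of pushed variables in $C$ grows. Record the first such set with more than $\sqrt n$ members, if there is one.

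Polynomially many sets are recorded in all. A random choice therefore gives a set of $O(\sqrt n\log m)$ *hubs* that meets every one of them. Consequently, a value that pushes no hub pushes at most $\sqrt n$ variables of $C$.

**Objects.** We maintain a tame state $(y,D)$ and a set $H\subset D$ of *anchored* variables, which includes the hubs. The point $y$ agrees with $z$ on $H$ and outside $D$.

We also maintain a collection of *objects*. An object is a vertex $\alpha$ of some $P_J$, with $|J|\le4$ and $y_J=\alpha$. The variables in $J$ are its *generators*. They are frozen and unanchored, and different objects have different generators.

Let $F$ be the section in which the anchored variables and the generators are fixed at their values in $y$. Let $y^*$ be the clamp of $z$ to $F$. A variable $w$ is *displaced* if $y^*_w\ne z_w$. By Corollary 2.2, the value $y^*_w$ of a displaced variable that is not a generator is an end of its fiber over some generator. We say that the object of this generator *supports* $w$.

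Between operations ii–vi below, we have $y=y^*$, and $D$ consists of the anchored variables, the generators and the displaced variables.

**Algorithm 5.5** [Operations on the state]

i. [Insert] Suppose a vertex enters the current section $S$, which is tame and based. By Proposition 5.3 we may choose an entering vertex $\alpha\in\mathcal V$, say of $P_J$. Let $y'$ be the clamp of $y$ to $S\cap\{x_J=\alpha\}$. Freeze, one at a time, the variables of $J$ and those on which $y'$ differs from $y$. Move $y$ linearly to $y'$, and make $\alpha$ an object.

ii. [Open $v$] Here $v$ is frozen at $z_v$. Enlarge the slice by allowing $|x_v-z_v|\le\theta$, and increase $\theta$ from 0. Insert every vertex that enters the enlarged section. Stop if $v$ becomes a generator or is displaced. Otherwise, unfreeze $v$ once its bounds are redundant for $P$.

iii. [Release an object] Delete the object, and move $y$ linearly toward the new $y^*$. Whenever a vertex enters, insert it and continue toward the updated $y^*$. On arrival, open each frozen variable that is not anchored, not a generator and not displaced.

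iv. [Anchor $v$] Freeze $v$ if it is not frozen. If it is a generator, release its object. Then, while $v$ is displaced, release an object that supports it. Do not open $v$ during these releases. Finally add $v$ to $H$.

v. [Unanchor $v$] Remove $v$ from $H$ and open it.

vi. [Advance] Move $z$ along a segment whose cluster is anchored, and let $y$ follow on $H$. Insert every vertex that enters. If $F$ is about to become empty, then by Proposition 2.1 some generator is inconsistent with all later positions. Release its object and continue.

**Proof of Proposition 3.1:** Start at the first vertex, with every variable anchored. Unanchor the non-hubs in a peeling order. For each cluster move, anchor the non-hubs of the cluster in an order that follows a spanning tree of its tight inequalities. Then advance, and unanchor them in the reverse order. At the last vertex, anchor all variables in the reverse of a peeling order.

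*The invariants.* Every slice that occurs during an insertion is contained in the tame section $S$. All other motions are interrupted as soon as a vertex enters. So all states are tame.

An insertion moves each variable of $S$ to its new value in $y^*$. For a fixed variable $w$ of $S$, the fibers over the new generators contain $y_w$. Hence $y^*_w$ does not change if it already equals $y_w$. During an advance, the fiber of an unanchored variable $w$ over an anchored one always contains $z_w$. So $y^*$ is constant outside $H$ between events, and $y$ stays in $P$.

*The freedom.* The anchored variables have freedom $O(\sqrt n\log m)$. By Proposition 2.5, the objects and the supported variables add nothing.

The other frozen variables are a variable being opened or anchored, and the generators and pushed variables of at most two objects. These are the object being released and the object being inserted. Their values are consistent with the anchored ones, so they push no hub and no variable of the cluster. The number of these variables is therefore $O(\sqrt n)$. All states have freedom $O(\sqrt n\log m)$.

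*The number of steps.* Between two deletions of objects there are at most $n$ insertions. It suffices to show that during one execution of operation iv or vi, a released vertex is not inserted again. That execution then makes at most $n+|\mathcal V|$ releases.

In operation iv, the variable $v$ stays frozen and moves monotonically toward $z_v$. Suppose an object is released while it supports $v$ through the generator $j$. Then $y_v\ne z_v$, and $y_v$ is the end of $P_{jv}[\alpha_j]$ nearest to $z_v$. By convexity, $\alpha_j$ is not interior to the range of $x_j$ at this or any later value of $y_v$. So the vertex cannot enter again. Nor can a vertex that has $v$ as a generator.

In operation vi, an inserted vertex is consistent with slightly later positions of $z$. Either it is a corner at those positions, or it is a corner of a section at the present position. In the second case, its coordinates are interior to their fibers over the anchored values, and convexity applies. A released vertex, on the other hand, is inconsistent with all later positions. So it is not inserted again.

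We have produced polynomially many changes of the two kinds in Proposition 5.4. The first and last slices are the two given vertices. The proposition follows. ∎

## 6. Packing systems

In this section we prove Proposition 5.2. We start with a simple path on which many variables are slack. In each of $O(\log n)$ stages we make some of them tight, while the path grows by a constant factor.

### 6.1. Schedules

After a translation, we may assume that all $U_v$ are positive, and that an edge is slack whenever one of its variables is 0 and the other satisfies its bound. We work in the region $x\ge0$. Let $g_{uv}(\xi)$ be the largest value of $x_v$ allowed by the edge $uv$ when $x_u=\xi$. This is a decreasing affine function.

The *cap* of $v$ at a point is the positive number

$$\delta_v=\min\bigl(U_v(t),\ \min_u g_{uv}(x_u)\bigr).$$

Variables that are zero do not affect any cap. Two zero variables *conflict* if raising both to their caps violates the edge between them.

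The *excess* of a point is the dimension of the smallest face of $K$ that contains it, minus the number of zero variables. Raising a zero variable to its cap does not increase the excess. Raising it part of the way increases the excess by at most 1.

A *ramp* is a segment on which one variable moves between 0 and a positive value, and nothing else changes.

**Definition 6.1** A *window* is a portion of a polygonal path in $K$. It is either a *run*, that is, a possibly empty sequence of ramps, or it is *straight*, that is, a single segment. It carries the following *data*: a set of variables called its *members*, a graph on the members, and a *rate* $p_v>0$ for every variable. We require:

i. In a straight window, the members are zero throughout.

ii. Two members that are zero and conflict at some point of the window are adjacent in its graph. The graph uses only edges of $K$.

The *weight* of $v$ is $w_v=p_v^{-1/2}$. An *arc* is an ordered pair $(u,b)$ of members that are adjacent or equal. Its *source* is $u$ and its *value* is $p_uw_b$. The *potential* is $\Psi=W+A$, where $W$ is the total weight of the members and $A$ is the total value of the arcs.

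In a run, let $k_v$ be the number of ramps that change $x_v$ or $\delta_v$. In a straight window, let $k_v$ be the number of interior breakpoints of the concave function $\delta_v$. The *event weight* is the sum of $w_vk_v$ over the members.

We always delete members that are positive throughout their window. A member with $k_v=0$ is then zero throughout, and its cap is affine (constant, in a run). We call it *stable*.

**Definition 6.2** An *$(M,\kappa,C)$-schedule* is a path divided into windows, such that the following hold.

i. Every window has potential at most $M$ and event weight at most $CM$.

ii. At every point of a window, the excess is at most $\kappa$, and at most $\kappa$ zero variables are not members.

iii. Consecutive windows meet at a *junction*. Among the variables that are zero there, at most one is a member of exactly one of the two windows.

iv. The rates of a variable in consecutive windows differ by a factor of at most 2.

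The schedule is *calm* if $C=1/200$.

**Proposition 6.3** *For constant $C$, an $(M,\kappa,C)$-schedule can be refined to a calm $(M,\kappa+1)$-schedule with $O(1)$ times as many windows.*

**Proof:** Cut a straight window at weighted quantiles of the breakpoints. Cut a run into $O(1)$ runs of small event weight and $O(1)$ single ramps.

Turn each single ramp into a straight window, deleting the moving variable from the members. To preserve condition iii, place an empty run with the original data at each of its ends. On the ramp each cap has at most one breakpoint, so the event weight is at most $M$. Now cut this straight window as before. ∎

**Proposition 6.4** *There are constants $\eta>0$ and $C_0$ with the following property. Suppose $K$ has no quadrilateral. Then a calm $(M,\kappa)$-schedule between two greedy points can be replaced by a $((1-\eta)M,\kappa+1,C_0)$-schedule between the same points. Each window gives rise to $O(1)$ windows and $O(n)$ additional segments.*

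**Proof of Proposition 5.2:** A greedy point is reached from $x=0$ by raising the variables to their caps in order. So we can lower the variables of the first point in reverse order, move $t$ from 0 to 1, and raise the variables of the second point. Regard these three portions as windows. Let all variables be members, with rates 1 and with the graph of $K$. This is an $(n^2+n,1,1)$-schedule.

Apply Propositions 6.3 and 6.4 alternately. After $O(\log n)$ stages we have $M<2$, and the path has $n^{O(1)}$ segments. A member contributes at least $w_v+p_vw_v\ge2$ to the potential, so no members are left. Every point then lies on a face of dimension at most $2\kappa=O(\log n)$. ∎

The rest of this section proves Proposition 6.4.

### 6.2. Changing rates

Let $L=200$. The *load* of a member $b$ is the total rate of the sources of the arcs $(u,b)$. A member is *eligible* if it is stable and its load is at most $L$. The ineligible members have total weight at most $M/200+A/L\le M/100$.

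Suppose the arcs with eligible sources have total value less than $M/100$. Then we change only the rates of the window.

- If $A\ge M/10$, divide the rates of the ineligible members by 4. Then $W$ grows by at most $M/100$. Arcs with eligible sources at most double in value. The other arcs have total value at least $9M/100$, and each is at least halved. The new potential is at most $0.975M$.
- If $A<M/10$, multiply all rates by 4. The new potential is $W/2+2A\le0.7M$.

The remaining windows are called *active*. In each active window we shall choose a set $I$ of eligible members, no two adjacent, and hold them at their caps. For the other windows we put $I=\emptyset$. A window that contains an end of the path has no stable member, so it is not active.

### 6.3. The gain of a variable

Consider an active window, and write $p(X)$ for the total rate of a set $X$. For each member $b$, divide its eligible neighbors into *groups* of total rate at most $2L$, all but at most one of total rate at least $L$. If $b$ is eligible, add the group $\{b\}$. We call $b$ the *head* of these groups, and put $w_g=w_b$ for each of them.

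Discard the groups of total rate less than $1/400$. This loses arcs of total value at most $M/200$. For the remaining groups, and a constant $c_1>0$,

$$\sum_g w_g\le400M,\qquad 4c_1M\le\sum_g w_g\,p(g)^2\le2LM. \tag{1}$$

For $u,c$ in a group with head $b$, we say that $u$ *dominates* $c$ if $u=c$, or if $g_{ub}(\delta_u)\le g_{cb}(\delta_c)$ throughout the window. Holding $u$ at its cap lets us delete every arc $(c,b)$ such that $u$ dominates $c$. Indeed, either $c=u$ ceases to be a member, or $b$ and $c$ can no longer conflict.

In a run, any two variables of a group are comparable. In a straight window, the two affine functions of an incomparable pair cross once. Give this crossing the weight $w_gp_up_c$. By (1), we can cut the window into $O(1)$ pieces, each containing crossings of total weight at most $c_1M$. We do so, keeping the data, the eligible members and the groups. From now on the pieces are our windows.

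The *gain* of $u$ is

$$\gamma(u)=\sum_{g\ni u}w_g\,p(\{c\in g\mid u\text{ dominates }c\}).$$

Every comparable pair is counted at least once in the following sum, so (1) gives

$$c_1M\le\sum_u p_u\gamma(u)\le2LM. \tag{2}$$

Let $\beta>0$ be a small constant, to be fixed later. A variable is *big* if $\gamma(u)>\beta M$, and *small* otherwise. The window is *concentrated* if the big variables contribute at least $c_1M/2$ to (2). Otherwise it is *diffuse*.

We need two estimates at a junction of windows $R$ and $R'$. Write $u\approx c$ if both variables are zero at the junction, and they are equal or conflict there.

(a) If $u$ is eligible in $R$, then the variables $c\approx u$ that are eligible in $R'$ have total rate at most $3L$ in $R'$. Indeed, those that are members of $R$ count toward the load of $u$, and there is at most one other. The same holds with $R$ and $R'$ exchanged.

(b) For $u$ eligible in $R$, let $o(u)$ be the total weight of $u$, of its neighbors in $R$, and of the members $b\approx u$ of the two adjacent windows. Then $o(u)\le3M$ and $\sum_u p_uo(u)=O(M)$. Indeed, at each junction one of the two windows has as members all the zero members of the other. Each pair $(u,b)$ is an arc of that window, and the rates differ by a factor of at most 2.

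### 6.4. Concentrated windows

In a concentrated window, $I$ will consist of one big variable. The variables $u$ and $u'$ chosen in consecutive windows may conflict at the junction. In that case we shall pass from one to the other by a *slide*. This is the segment on which the edge $uu'$ is tight, from the point with $u$ at its cap to the point with $u'$ at its cap. All other coordinates keep their values at the junction. The absence of quadrilaterals is used only in the following proposition.

**Proposition 6.5** *Let $u,u',c,b$ be distinct variables that are zero at a point, where $u$ conflicts with both $u'$ and $c$. Then $b$ and $c$ never conflict on the slide along $uu'$, or $b$ and $u'$ never conflict on the slide along $uc$.*

**Proof:** Suppose both statements fail. At a point of the first slide where $b$ and $c$ conflict, raise them until their edge is tight, keeping both strictly below their caps. We get a point $x$ of $K$ at which $uu'$ and $bc$ are tight, while $uc$ and $bu'$ are slack. In the same way we get a point $x'$, with the same $t$, at which $uc$ and $bu'$ are tight, while $uu'$ and $bc$ are slack.

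Consider the increasing affine functions $\varphi=g_{u'b}\circ g_{uu'}$ and $\psi=g_{cb}\circ g_{uc}$. We have

$$\psi(x_u)<x_b<\varphi(x_u),\qquad\varphi(x'_u)<x'_b<\psi(x'_u).$$

So $\varphi$ and $\psi$ agree at exactly one value $x^*_u$, which lies strictly between $x_u$ and $x'_u$. This value determines $x^*_{u'}$, $x^*_c$ and $x^*_b$ so that all four edges are tight, and these edges are linearly independent.

By symmetry, assume that $x_u<x'_u$. Then $x_b<x^*_b<x'_b$. Following the tight edges from $u$ and from $b$ gives $x'_{u'}<x^*_{u'}<x_{u'}$ and $x'_c<x^*_c<x_c$. So all four variables are strictly below their bounds. An edge $ub$, if present, holds because it holds at $x'$. An edge $u'c$, if present, holds because it holds at $x$. Setting the other variables to zero gives a quadrilateral, a contradiction. ∎

We process the concentrated windows from left to right. Let $R'$ be the current one, and let $B$ be its set of big variables. We choose any $u'\in B$ unless the preceding window is also concentrated, with choice $u$. In that case we choose, if possible, a variable $u'\in B$ that equals $u$ or does not conflict with $u$ at the junction.

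Otherwise, all of $B$ conflicts with $u$, and $p(B)\le3L$ by (a). For $u'\in B$, give the slide along $uu'$ the data of $R'$, with two changes. Delete the members that are positive on the slide, and delete the edges that never conflict on it. Let $\gamma^*(u')$ be the total value of the deleted arcs.

Let $u',c\in g\cap B$, where $g$ has head $b$. Then the arc $(c,b)$ is deleted for $u'$, or the arc $(u',b)$ is deleted for $c$. This is immediate if $u'=c$, if $b=u$, or if $b$ is positive at the junction. In the remaining case it is Proposition 6.5. By (1) and the Cauchy–Schwarz inequality,

$$\sum_{u'\in B}p_{u'}\gamma^*(u')\ \ge\ \frac12\sum_g w_g\,p(g\cap B)^2\ \ge\ \frac1{800M}\Bigl(\sum_g w_g\,p(g\cap B)\Bigr)^2.$$

The last sum is at least $\sum_{u'\in B}p_{u'}\gamma(u')/(2L)\ge c_1M/(4L)$. Since $p(B)\le3L$, some $u'\in B$ has $\gamma^*(u')=\Omega(M)$. We choose this $u'$.

### 6.5. Diffuse windows

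Next we process the diffuse windows from left to right. In such a window $R$, give each small variable the measure $\nu_R(u)=p_u\gamma(u)$. The total measure is at least $c_1M/2$.

A variable is *blocked* if it is related by $\approx$ to a variable already chosen in an adjacent window. By (a), a concentrated neighbor blocks measure at most $3L\beta M$. We shall ensure that a preceding diffuse window blocks measure at most $c_1M/8$. If $6L\beta\le c_1/8$, the unblocked small variables therefore have measure at least $c_1M/4$.

Let $\lambda\le1/(6L)$ be a small positive constant. Mark each unblocked small variable $u$ independently with probability $\lambda p_u$. Let $I$ be the set of marked variables that have no marked neighbor. We consider three random quantities.

- $G$ is the total value of the arcs that $I$ lets us delete. Given that $u\in g$ is marked, with probability at least $1-3\lambda L\ge1/2$ no neighbor of $u$ and no other variable of $g$ is marked. Hence $E\,G\ge\lambda c_1M/8$. Also $G\le M$.
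- $Q$ is the sum of $o(u)$ over the marked variables. By (b), $E\,Q=O(\lambda M)$.
- $Y$ is the sum of $\nu_{R'}(\{c\mid c\approx u\})$ over the marked variables $u$, if the next window $R'$ is diffuse. Otherwise $Y=0$. By (a), each term is at most $3L\beta M$. By (a) and (2), $E\,Y=O(\lambda M)$. Hence $E\,Y^2=O(\lambda^2+\lambda\beta)M^2$.

The hidden constants do not depend on $\lambda$ or $\beta$. We can therefore fix sufficiently small constants $\theta$, $\lambda$ and $\beta$ such that

$$E\Bigl[G-\theta Q-\frac{64\,Y^2}{c_1^2M}\Bigr]\ \ge\ \frac{\lambda c_1M}{16}.$$

Choose an outcome that attains at least this value. Then $G=\Omega(M)$, $Q\le M/\theta$ and $Y\le c_1M/8$. The last inequality is the promised bound on the blocked measure.

### 6.6. The new schedule

**Proof of Proposition 6.4:** In each window, hold the variables of $I$ at their caps. These variables are stable and no two are adjacent. So the path remains feasible, a run remains a run, and a straight window remains straight.

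Delete $I$ from the members, and delete the edges that can no longer conflict. Caps have only decreased, so Definition 6.1 still holds. For a suitable $\eta$, the potential is now at most $(1-\eta)M$ in every window, whether or not it was active.

The event weight remains $O(M)$. In a run no $k_v$ increases. In a straight window, each $u\in I$ adds at most two breakpoints to the cap of each neighbor, and $\sum_{u\in I}o(u)=O(M)$. A change of rates at most doubles the weights.

It remains to reconnect the path at each junction. Let $R$ and $R'$ be the two windows, with sets $I$ and $I'$. In the portions added below, we keep only those members that were zero at the junction.

- Suppose no variable of $I$ conflicts with a variable of $I'$ at the junction. First raise the variables of $I'\setminus I$ to their caps, in a run with the new data of $R$. Then lower the variables of $I\setminus I'$, in a run with the new data of $R'$.
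- Otherwise $I=\{u\}$ and $I'=\{u'\}$ were chosen in Section 6.4. Raise $u'$ until the edge $uu'$ is tight, in a run with the new data of $R$. Then slide, in a straight window with the data described in Section 6.4. Finally lower $u$, in a run with the new data of $R'$.

Whenever the new data of a window are used, its set of chosen variables is at its caps. So the deletions of edges remain valid, and all added windows have potential at most $(1-\eta)M$. The ramp of a variable $u$ has event weight $O(o(u))$. On a slide, each cap has at most two breakpoints. So all event weights are $O(M)$.

At most one ramp or slide is in progress at a time, so the excess grows by at most 1. The number of zero variables that are not members does not grow. Condition iii of Definition 6.2 is inherited from the old junction.

Where the data switch from those of $R$ to those of $R'$, the rates may now differ by a factor of up to 32. Insert four empty runs at this point. Give them the common zero members, the common edges, and geometrically interpolated rates. Every term of the potential is a monomial in the rates. By Hölder's inequality, these runs have potential at most $(1-\eta)M$. This restores condition iv. ∎

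This completes the proofs of Propositions 5.2 and 3.1, and hence of Theorem 1.2.

## 7. Concluding remarks

We showed that bounded polyhedra with two variables per inequality have polynomial diameter, whatever their coefficients. The exponent that results from the proof is very large, and we made no attempt to reduce it.

Boundedness is needed in Section 5.2, where every slice must have a top. Adding artificial bounds does not remove this need, since many of them may be tight at once. The proof does not settle the case of unbounded TVPI polyhedra.

The paths we construct need not be monotone in a given objective function. It would be interesting to know whether short monotone paths always exist, and whether some pivot rule finds them. A related question concerns the primal problem. The polytopes of generalized flows have two nonzero entries in each column rather than in each row, and Proposition 2.1 is not available for them.

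## References.

[1] M. L. Balinski. The Hirsch conjecture for dual transportation polyhedra. *Math. Oper. Res.*, 9:629–633, 1984.

[2] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier. On sub-determinants and the diameter of polyhedra. *Discrete Comput. Geom.*, 52:102–115, 2014.

[3] S. Borgwardt, E. Finhold, and R. Hemmecke. Quadratic diameter bounds for dual network flow polyhedra. *Math. Prog.*, 159:237–251, 2016.

[4] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

[5] E. Cohen and N. Megiddo. Improved algorithms for linear inequalities with two variables per inequality. *SIAM J. Comput.*, 23:1313–1347, 1994.

[6] R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. *J. Assoc. Comput. Mach.*, 34:200–208, 1987.

[7] D. Dadush, S. Kober, and Z. K. Koh. On circuit diameter and straight line complexity. Preprint, 2026.

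[8] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proc. 56th Annual ACM Symposium on Theory of Computing*, 2024.

[9] M. Dyer and A. Frieze. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. *Math. Prog.*, 64:1–16, 1994.

[10] L. Foschini, J. Hershberger, and S. Suri. On the complexity of time-dependent shortest paths. *Algorithmica*, 68:1075–1097, 2014.

[11] K. Fukuda and M. Szedlák. On the complexity of polytopes in $LI(2)$. arXiv:1706.10114, 2017.

[12] M. Ghaffari. An improved distributed algorithm for maximal independent set. In *Proc. 27th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 270–277, 2016.

[13] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.*, 26:315–316, 1992.

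[14] A. Karczmarz. Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In *Proc. 33rd Annual ACM-SIAM Symposium on Discrete Algorithms*, 2022. arXiv:2110.15070.

[15] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 15:1036–1053, 1986.

[16] N. Megiddo. Towards a genuinely polynomial algorithm for linear programming. *SIAM J. Comput.*, 12:347–353, 1983.

[17] F. Santos. A counterexample to the Hirsch conjecture. *Ann. of Math.*, 176:383–412, 2012.

[18] M. J. Todd. An improved Kalai–Kleitman bound for the diameter of a polyhedron. *SIAM J. Discrete Math.*, 28:1944–1947, 2014.
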